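# Building Hypertrees by Repeatedly Extending a Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Borgelt and Kruse add an acyclic set of edges to a spanning tree and obtain a graph with hypertree structure whose cliques have at most three nodes. We ask how often such a step has to be repeated to obtain an arbitrary graph with hypertree structure. We first carry the step over to all such graphs and all clique sizes, where it remains a spanning forest problem. We then show that for $n$ nodes and cliques of at most $k+1$ nodes, $2\le k<n$, a total of $\Theta(k\log(2n/k))$ suitably chosen rounds is sufficient and, in the worst case, necessary. A lower bound of this order holds even if edges may be removed between rounds and cliques may grow without limit. For cliques of size 3 we determine the worst case exactly. It is $2+\lfloor\log_2(n/3)\rfloor$ rounds if the size limit is kept, and $1+\lfloor\log_3(2n-3)\rfloor$ rounds if a supergraph with larger cliques is accepted.

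**Keywords:** Graphical Model, Spanning Tree, Hypertree Structure, Forward Selection

## 1 Introduction

Graphical models with hypertree structure, also called decomposable models [15], allow exact inference at a cost governed by the size of their cliques. The simplest of them are trees, which can be learned by a single spanning tree computation [5]. Borgelt and Kruse [3] proposed a second computation of the same kind, which joins nodes that have a common neighbor in the tree. They proved that if the new edges form no cycle, the result has hypertree structure and cliques of at most three nodes. They left open which conditions would do the same for larger cliques.

Their method consists of two rounds, each of which adds a forest. This suggests a question that does not seem to have been studied: *can every graph with hypertree structure be built by such rounds, and how many are needed?*

Earlier work covers two extremes. Adding one edge at a time reaches every such graph [10], but takes as many steps as there are edges. The levelwise construction of regular vines [1, 7] adds a whole tree in each round and arrives at cliques of size $k+1$ after $k$ rounds. However, it produces only strongly chordal graphs [18], and there is a graph with six nodes and cliques of size 3 whose strongly chordal supergraphs all have a clique of size 4 [2]. The multiple edge moves of [12] are of a different kind, since they place several new edges in one clique.

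In this paper we give an acyclicity condition that works for every clique size (Section 3). We determine the worst case number of rounds within a factor of 3 (Section 4), and exactly for cliques of size 3 (Section 5). These results concern what suitably chosen rounds can reach. They do not assert that a greedy learner will choose those rounds.

## 2 Adding Single Edges

A *clique* is a set of pairwise adjacent nodes. A graph has *hypertree structure*, or is *chordal*, if every cycle with more than three nodes has a chord. Its maximal cliques can then be arranged in a *join tree*, in which the cliques containing any given node form a subtree [15]. Its *width* is the size of its largest clique minus one.

Let $G$ be chordal and let $S(uv)$ denote the set of common neighbors of two nodes $u$ and $v$. We use two well-known facts [6, 10, 11].

**(A)** If $u$ and $v$ are not adjacent, then $S(uv)$ is a clique, and $G+uv$ is chordal if and only if $S(uv)$ separates $u$ from $v$. In this case we call the edge $uv$ *admissible*. (The empty set separates nodes in different components.)

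**(B)** If $u$ and $v$ are adjacent, then $G-uv$ is chordal if and only if $S(uv)$ is a clique.

In the probabilistic setting an admissible edge raises the maximal log-likelihood of $N$ sample cases by $N$ times the conditional mutual information [6]

$$I(u,v\mid S)=H(S\cup\{u\})+H(S\cup\{v\})-H(S\cup\{u,v\})-H(S),$$

where $S=S(uv)$ and $H$ is the empirical Shannon entropy.

The admissible edges of a tree are precisely those between nodes with a common neighbor. Hence the theorem of [3] describes sets of admissible edges that can be added at the same time. In this form it can be generalized.

## 3 Extending Hypertrees

We associate an *auxiliary graph* with a chordal graph $G$. Its nodes are the pairs $(S,X)$, where $S$ is a set of nodes and $X$ is a component of $G-S$. An admissible edge $uv$ joins $(S,X_u)$ and $(S,X_v)$, where $S=S(uv)$ and $X_u$, $X_v$ are the components containing $u$ and $v$. A similar grouping by separators is used in [17] to count join trees.

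A set of admissible edges is *acyclic* if it forms a forest in the auxiliary graph. Two parallel edges count as a cycle.

**Theorem 1:** Let $G$ be chordal and let $F$ be a set of edges not in $G$. The following statements are equivalent:

1. $F$ is an acyclic set of admissible edges.
2. $G+F$ is chordal and none of its cliques contains two edges of $F$.

If they hold, every edge $uv\in F$ lies in exactly one maximal clique of $G+F$, namely $S(uv)\cup\{u,v\}$.

**Proof:** Throughout, $S(\cdot)$ refers to $G$. Assume statement 1. We claim that for each $e=uv\in F$ the set $S(e)$ separates $u$ from $v$ in $G+F-e$.

Otherwise $G+F$ has a cycle through $e$ that avoids $S(e)$. Among the edges $f\in F$ on this cycle with $S(f)\subseteq S(e)$, choose one for which $S'=S(f)$ is minimal. The cycle avoids $S'$. Consider those of its edges whose ends lie in different components of $G-S'$. The edge $f$ is one of them. Each of them belongs to $F$, and the common neighbors of its ends lie in $S'$. By minimality these common neighbors form exactly the set $S'$. Going around the cycle, we therefore obtain a closed walk without repeated edges in the auxiliary graph. This contradicts acyclicity and proves the claim.

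Now add the edges of $F$ one by one. By the claim, the ends of $e$ never acquire a new common neighbor, and $e$ is still admissible when its turn comes. Hence $G+F$ is chordal by (A). Every clique containing $e$ lies in $S(e)\cup\{u,v\}$, whose other edges belong to $G$. This proves statement 2 and the final assertion.

Conversely, assume statement 2 and let $e=uv\in F$. No triangle contains two edges of $F$, so the common neighbors of $u$ and $v$ in $G+F$ are the nodes of the clique $S(e)$. By (B) the graph $G+F-e$ is chordal, and by (A) the set $S(e)$ separates $u$ from $v$ in it. In particular $e$ is admissible in $G$. A cycle of edges of $F$ through $e$ in the auxiliary graph would give a path from $u$ to $v$ in $G+F-e$ that avoids $S(e)$. Hence there is no such cycle. □

We call such a graph $G+F$ an *extension* of $G$. The extensions of the graph without edges are the forests. The extensions of a tree are the graphs of [3]. Indeed, for a tree a cycle in the auxiliary graph is a cycle of added edges. Conversely, a cycle of added edges stays in one class of the bipartition of the tree. It thus avoids the common neighbors involved and is excluded by the claim above.

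Theorem 1 turns the clique size into a parameter. To keep the width at most $k$, one discards the admissible edges with $|S(uv)|\ge k$. Since the sets $S(uv)$ do not change while $F$ is added, the log-likelihood rises by exactly

$$N\sum_{uv\in F} I(u,v\mid S(uv)).$$

Consequently the Kruskal algorithm [14], applied to the auxiliary graph, finds a maximum likelihood extension within the size limit.

## 4 Repeated Extensions

A *run* of $T$ *rounds* is a sequence $G_0,\dots,G_T$ of graphs on the same nodes. The graph $G_0$ has no edges, and each $G_t$ is an extension of a chordal graph obtained from $G_{t-1}$ by removing any number of edges. The run is *monotone* if no edges are removed. Thus the algorithm of [3] performs a monotone run of two rounds.

Adding a maximal acyclic set in every round gives the truncated regular vines, in the form described in [13]. To reach the remaining graphs, some edges have to be postponed.

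We describe a monotone run by labeling each edge with the round in which it is added. By Theorem 1, a labeling with positive integers arises in this way if and only if, for every $t$, the edges with labels at most $t$ form a chordal graph in which no clique has two edges with label $t$. We call such a labeling a *schedule*. In a schedule, the largest label within any clique occurs only once in that clique.

**Lemma 1:** Suppose that $G-w$ has a schedule and that the neighbors $x_1,\dots,x_p$ of $w$ form a clique. Give $wx_j$ the label $t_j$, where $1=t_1<\dots<t_p$ and $t_j$ exceeds all labels within $\{x_1,\dots,x_j\}$. Then the result is a schedule of $G$.

**Proof:** After any round $t$ the neighbors of $w$ form an initial segment $x_1,\dots,x_j$, which is already a clique. Hence $w$ lies on no chordless cycle of length greater than three. Within $\{w,x_1,\dots,x_j\}$ only the edge $wx_j$ can have label $t$. □

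For the rest of this section let $2\le k<n$ and

$$h=\left\lfloor\log_2\frac{n}{k+1}\right\rfloor .$$

The idea of the construction is that a whole path of the join tree, however long, costs only $k-1$ additional rounds. We combine this with the familiar decomposition of a tree into heavy paths [16].

**Theorem 2:** Every chordal graph with $n$ nodes and width at most $k$ is the last graph of a monotone run of at most $(k-1)(h+2)$ rounds. The first round can be chosen to yield a spanning tree of each component.

**Proof:** Cycles and cliques lie within blocks (bridges or maximal 2-connected subgraphs), so the blocks can be labeled separately. A bridge receives label 1. In any other block each edge lies on a cycle and hence in a triangle, so all maximal cliques have at least three nodes.

Fix a join tree of such a block. We visit its cliques in such a way that the visited ones always form a subtree, and insert the new nodes of each clique one by one. Let $C_w$ be the clique at which $w$ is inserted. The set $N_w$ of earlier neighbors of $w$ consists of the nodes of $C_w$ inserted before $w$. It is a clique with at most $k$ nodes. We always label by Lemma 1. Thus every node except the first has exactly one edge with label 1 to an earlier node, and these edges form a spanning tree. We use two rules.

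*Node rule: If all labels within $N_w$ are at most $L$, where $L\ge k$, then $w$ can be inserted with labels at most $L+1$.*

Let $p=|N_w|$. Choose $x_p$ as an end of the edge with the largest label in $N_w$, choose $x_{p-1}$ in the same way in $N_w-\{x_p\}$, and so on. The largest label drops with each removal, so the labels within $\{x_1,\dots,x_j\}$ are at most $L-p+j$. We may therefore take $t_j=L-p+j+1$ for $j\ge2$.

*Path rule: Let $C_1,\dots,C_r$ be a path of the join tree, to be visited in this order. If all labels between previously inserted nodes of these cliques are at most $L$, where $L\ge1$, then their new nodes can be inserted with labels at most $L+k-1$.*

Order the nodes of these cliques by decreasing index of the last $C_i$ that contains them, breaking ties arbitrarily. Denote this order by $\prec$. For a new node $w$ list $N_w$ as $x_1\prec\dots\prec x_p$, and take $t_j=L+j-1$ for $j\ge2$. It suffices to show that for $i<j$ the edge $x_ix_j$ has a label of at most $L+j-2$.

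This is clear if both ends were inserted before the path was begun. Otherwise let $x$ be the end inserted later and $y$ the other end. The label of $xy$ is at most $L+\rho-1$, where $\rho$ is the number of nodes $z\in N_x$ with $z\preceq y$. Such a node $z$ lies in $C_x$ and reaches at least as far along the path as $y$. Since $y\in C_w$, we get $z\in C_w$ and hence $z\in N_w$. Moreover $z\preceq x_j$ and $z\ne x$. Thus $z\in\{x_1,\dots,x_j\}-\{x\}$, so $\rho\le j-1$, as required.

It remains to choose the paths. A *branch* at a clique $C$ is a component of the join tree without $C$. Its *weight* $m$ is the number of nodes that occur only in its cliques. Call the branch *large* if $m+1>n/3$. Since $|C|\ge3$, there are at most two large branches at $C$.

Start at a clique with as many large branches as possible. Walk into each of its large branches, and continue as long as a large branch lies ahead. The walk never forks. If the starting clique has at most one large branch, so does every clique. If it has two, every later clique has a large branch behind it. We obtain a path such that all branches hanging from it satisfy $m+1\le n/3$. We visit this path first, from one end to the other. The path rule with $L=1$ gives labels of at most $k$.

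Next we carry out $h$ stages. In each stage we enter every remaining branch and follow a path to a leaf, always moving into a heaviest branch ahead. The previously inserted nodes of this path lie in a clique of an earlier stage. Hence, by the path rule, each stage raises the bound on the labels by $k-1$.

If a branch of weight $m$ leaves behind a branch of weight $m'$, then $2m'+1\le m$. This is because the path followed a branch at least as heavy, and its first clique contains a new node that is counted in neither. After $h$ stages all remaining branches therefore satisfy

$$m+1\le\frac{n}{3\cdot2^h}<\frac{2(k+1)}{3}\le k .$$

Each has at most $k-2$ new nodes, which we insert by the node rule. The largest label is at most $k+(k-1)h+(k-2)=(k-1)(h+2)$. □

For the lower bounds we demand less of a run. We say that it *covers* $G$ if its last graph contains $G$ as a subgraph. If $G$ is a perfect map of the domain, every exact model must contain $G$. The following bounds thus apply to any learner that proceeds by extensions and removals, whatever evaluation measure it uses.

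Consider a run $G_0,\dots,G_T$ and a clique $A$ of $G_T$ with at least two nodes. Let $t(A)$ be the last round in which an edge within $A$ is added. Then $A$ is a clique of $G_{t(A)}$, so exactly one edge $e(A)$ within $A$ is added in that round. Let $K(A)$ be the unique maximal clique of $G_{t(A)}$ containing $e(A)$. We have $A\subseteq K(A)$. Any subset of $A$ that contains $e(A)$ has the same values of $t$ and $K$ as $A$.

**Lemma 2:** For cliques $A\subseteq B$ of $G_T$ with $|A|\ge2$,

$$t(A)\ge|K(A)|-1\qquad\text{and}\qquad t(B)\ge t(A)+|K(B)-K(A)|.$$

**Proof:** A clique of $G_t$ contains at most one edge added in round $t$. Deleting either end of this edge, if there is one, leaves a clique of $G_{t-1}$. Hence the largest clique grows by at most one node per round, which gives the first inequality.

For the second, let $e(A)=uv$ and $Z=K(B)-K(A)$. Trace the clique $Z\cup\{u,v\}$ back from $G_{t(B)}$ to $G_{t(A)}$. The edge $uv$ is not added after round $t(A)$, so whenever a node has to be deleted we can take it from $Z$. The final clique contains $uv$ and thus lies in $K(A)$. Hence all of $Z$ has been deleted, at most one node per round. □

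**Theorem 3:** Let $q=\lfloor(k+1)/3\rfloor$ and $g=\left\lfloor\log_3\left(\frac{2n}{k+1}-1\right)\right\rfloor$.

(a) There is a chordal graph with $n$ nodes and width $k$ such that every run that covers it and never exceeds width $k$ has at least $k+qh$ rounds.

(b) There is a chordal graph with $n$ nodes and width $k$ such that every run that covers it has at least $k+qg$ rounds.

**Proof:** A *2-tree* is a graph obtained from a single edge by repeatedly joining a new node to both ends of an existing edge. We *inflate* a 2-tree with $m\ge3$ nodes as follows. Replace each node by a clique of $q$ nodes, join the cliques of adjacent nodes completely, and add $k+1-3q$ nodes that are adjacent to all others.

The result is chordal, has width $k$, and has at most $(k+1)m/3$ nodes. Each triangle becomes a clique with $k+1$ nodes, and each edge $f$ becomes a clique $A_f$ with $k+1-q$ nodes, the added nodes being included in both. Any two nodes of an inflated triangle lie in $A_f$ for one of its sides $f$. In both constructions below we add isolated nodes to reach the number $n$.

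(a) Let $D_0$ be a triangle. Obtain $D_{i+1}$ from $D_i$ by attaching a new triangle to every *outer* edge, that is, to every edge lying in only one triangle. Then $D_h$ has $3\cdot2^h$ nodes, so its inflation has at most $n$.

Consider a run of width at most $k$ that covers this inflation. Then $K(B)=B$ for every inflated triangle $B$. For the central one, $B_0$, Lemma 2 gives $t(B_0)\ge k$, and $e(B_0)$ lies in $A_f$ for an outer edge $f$ of $D_0$.

Suppose that $i<h$ and that $e(B_i)$ lies in $A_f\subseteq B_i$ for an outer edge $f$ of $D_i$. Let $B_{i+1}$ be the inflation of the triangle attached to $f$ in $D_{i+1}$. Since $t(A_f)=t(B_i)$ and $K(A_f)=B_i$, Lemma 2 yields

$$t(B_{i+1})\ge t(B_i)+q .$$

In particular $e(B_{i+1})$ does not lie in $A_f$. It therefore lies in the inflation of one of the other two sides, which are outer edges of $D_{i+1}$. By induction $T\ge t(B_h)\ge k+qh$.

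(b) Let $Q_0$ be a single edge, which is its *root*. The graph $Q_i$ consists of a triangle and three copies of $Q_{i-1}$ whose roots are identified with its sides. One side is the root of $Q_i$. These are the pseudofractal graphs of [8]. As $Q_i$ has $(3^i+3)/2$ nodes, the inflation of $Q_{g+1}$ has at most $n$.

Consider any run that covers this inflation. For a copy of $Q_i$ with root $f$, let its *interior* $J$ be the set of nodes of its inflation outside $A_f$. We show by induction on $i$ that

$$T\ge t(A_f)+qi-|K(A_f)\cap J|. \tag{1}$$

This is clear for $i=0$. For $i>0$ let $B$ be the inflation of the triangle carrying the three copies of $Q_{i-1}$. Choose a side $f'$ such that $e(B)$ lies in $A_{f'}$, and let $J'\subseteq J$ be the interior of the copy with root $f'$. Then $t(A_{f'})=t(B)$ and $K(A_{f'})=K(B)$. The $q$ nodes of $B-A_f$ lie in $K(B)\cap J$ but not in $J'$. Hence the induction hypothesis gives

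$$T\ge t(B)+q(i-1)-|K(B)\cap J'|\ge t(B)+qi-|K(B)\cap J| .$$

By Lemma 2 we have $t(B)\ge t(A_f)+|K(B)\cap J|-|K(A_f)\cap J|$, and (1) follows.

Finally, apply (1) to the whole graph, with $i=g+1$. The first part of Lemma 2 gives $t(A_f)\ge k-q+|K(A_f)\cap J|$. Therefore $T\ge k+qg$. □

Since $3q\ge k-1$, Theorem 2 and Theorem 3(a) differ by a factor of at most 3 for all $n$ and $k$. Part (b) shows that even with removals and unlimited cliques the worst case is $\Theta(k\log(2n/k))$ rounds.

Part (b) applies in particular to truncated vines. For example, $Q_3$ has 15 nodes and width 2, but needs four rounds. Thus the single additional level proposed in [13] does not always yield a vine containing a given graph.

## 5 Cliques of Size 3

For the clique size considered in [3] the bounds become exact. If the size limit is kept, the graphs $D_i$ are the only obstacles to a short run.

**Theorem 4:** Let $G$ be a chordal graph of width 2, and let $i$ be the largest number such that $G$ contains $D_i$ as a subgraph. Then $G$ is the last graph of a monotone run of $i+2$ rounds, and no shorter run of width at most 2 covers it. For $n\ge3$ nodes the worst case is therefore $2+\lfloor\log_2(n/3)\rfloor$ rounds.

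**Proof:** The lower bound is the proof of Theorem 3(a) with $k=2$.

For the upper bound we dismantle $G$. In one step, every triangle that has an edge lying in no other triangle loses one such edge. By (B) the graph stays chordal, and no clique loses two edges. Hence the step is the reverse of an extension.

A triangle that survives $j\ge1$ steps shares each of its sides with another triangle that survives $j-1$ steps. Starting from a triangle that survives $i+1$ steps, we could therefore assemble a copy of $D_{i+1}$ triangle by triangle. Each attached triangle does bring a new node. Indeed, the part assembled so far has $m$ nodes and $2m-3$ edges, the maximum for a chordal graph of width 2, and is thus an induced subgraph.

Since $G$ contains no $D_{i+1}$, no triangle survives $i+1$ steps. What remains is a forest, which is built in one round. The last assertion holds because $D_i$ has $3\cdot 2^i$ nodes. □

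The two rounds of [3] thus fail exactly on the graphs that contain $D_1$, the 3-sun. This first case agrees with earlier results on 2-trees [4] and on strongly chordal supergraphs [2].

If larger cliques are accepted, the base of the logarithm changes from 2 to 3. The argument resembles the one for the pathwidth of trees [9].

**Theorem 5:** Every chordal graph with $n\ge3$ nodes and width at most 2 is covered by a monotone run of $1+\lfloor\log_3(2n-3)\rfloor$ rounds. For every $n\ge3$ there is such a graph that is not covered by any shorter run.

**Proof:** The second assertion is Theorem 3(b) with $k=2$. For the first, recall that the graph is contained in a 2-tree on the same nodes, which has $2n-3$ edges.

A *wing* at an edge $uv$ of a 2-tree is the subgraph induced by $u$, $v$ and one component of the remaining graph. Its *size* is the number of its edges other than $uv$. Since a 2-tree can be built from any of its edges, a wing contains exactly one common neighbor $w$ of $u$ and $v$. It consists of $uv$ and two *sides*. These are 2-trees containing $uw$ and $vw$, respectively, and sharing only $w$.

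We prove two statements by induction on $T\ge1$. All supergraphs are on the same nodes.

1. A wing at $uv$ of size less than $2\cdot3^{T-1}$ has a supergraph with a schedule of at most $T$ rounds in which $uv$ has label 1.
2. A 2-tree with fewer than $3^T$ edges has a supergraph with a schedule of at most $T$ rounds.

Two operations preserve schedules. First, we may glue two graphs along an edge that has label 1 in both. Second, we may raise all labels by one and join a new node to all nodes by edges with label 1. Both facts follow from the definition of a schedule, because gluing along a clique and adding a node adjacent to all others preserve chordality.

For $T=1$ statement 1 is void and statement 2 concerns a single edge. Let $T\ge2$. We prove statement 1 by induction on the size. The smaller side, say the one containing $vw$, has fewer than $3^{T-1}$ edges. Apply statement 2 for $T-1$ to it, and add $u$ by the second operation. Both $uv$ and $uw$ now have label 1. The other side consists of $uw$ and smaller wings at $uw$, whose supergraphs we glue on along $uw$.

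For statement 2 let the 2-tree have $m$ edges, $1<m<3^T$. Choose an edge $uv$ whose largest wing is as small as possible. Let the sides of this wing have $a\ge b$ edges, the first containing $uw$. Suppose that $a+b>2m/3$. Then $a>m/3$. At the edge $uw$, the wing containing $v$ has size $m-a<2m/3$, and all other wings have size less than $a$. This contradicts the choice of $uv$. Hence all wings at $uv$ have size at most $2m/3<2\cdot3^{T-1}$. We apply statement 1 to each and glue along $uv$. □

Table 1 lists the resulting thresholds. For example, with the 21 attributes used in the experiments of [3], four rounds reach every graph with hypertree structure and cliques of at most three nodes, whereas three rounds do not.

| rounds | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| cliques limited to size 3 | 3 | 6 | 12 | 24 | 48 | 96 |
| larger cliques accepted | 3 | 6 | 15 | 42 | 123 | 366 |

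Table 1: Fewest nodes of a chordal graph of width 2 that needs the given number of rounds.

## 6 Conclusions and Future Work

We showed that the extension of a spanning tree is one case of a step that applies to every graph with hypertree structure, respects any limit on the clique size, and can be optimized by a spanning forest computation. Repeating it reaches every such graph with $n$ nodes and width at most $k$, $2\le k<n$, in $O(k\log(2n/k))$ rounds. Neither removing edges nor admitting larger cliques improves the order of this bound.

For $k\ge3$ a constant factor remains between the upper and the lower bounds, and it would be interesting to close this gap. Furthermore, our schedules are computed from the target graph, and their first round need not be an optimal spanning tree. How a learner should decide from the data which edges to postpone is open and calls for experiments, which we have not carried out.
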